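# The Lasso prunes redundant experts: fast oracle inequalities for over-specified high-dimensional mixtures of experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lasso for softmax-gated Gaussian mixture of experts (SGMoE) models when the number $p$ of predictors may far exceed the sample size $n$ and the number $K$ of fitted experts is arbitrary. Fitting too many experts makes the Fisher information singular and slows down maximum likelihood estimation even in fixed dimension. We prove that the ordinary $l_1$ penalty removes this obstruction. Suppose that the true experts are distinct, that each has a nonzero regression slope, and that $d$ predictors are relevant. For $p\ge n$ and one regularization parameter valid for all $K$, the Lasso attains the minimax Kullback–Leibler rate $\min\{d\ln p/n,\sqrt{\ln p/n}\}$, up to an additive term of order $\mathrm{polylog}(n)/n$. Once $n\gtrsim d^2\ln p$, it fits each true expert exactly once, estimates it at the corresponding parametric rate, and sets every slope of every other expert to zero. These conclusions tolerate misspecification. For independent predictors, the Lasso also selects the relevant variables. The main tool is an inverse bound whose constants depend on neither $p$ nor $K$.

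## 1. Introduction

### 1.1 Mixture of experts

A mixture of experts (Jacobs et al., 1991) combines several regressions through weights that depend on the predictors. In high-dimensional applications, neither the relevant predictors nor the number of experts is known. The usual response to the first difficulty is an $l_1$ penalty. A natural response to the second is to fit more experts than needed. We ask what happens when both are done at once.

### 1.2 Related literature

Our starting point is the $l_1$-oracle inequality of Nguyen et al. (2020) for SGMoE models, which builds on Massart and Meynet (2011), Meynet (2013) and Devijver (2015). It needs only bounded parameters. Its error is of order $n^{-1/2}$ up to logarithms and grows with $K$, and it does not address the recovery of experts or predictors. Städler et al. (2010) obtain fast rates for mixtures of regressions, but they assume a positive definite Fisher information, which fails as soon as there is one component too many.

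Over-specification has mostly been studied in fixed dimension. Nguyen, Nguyen and Ho (2023) related the slow parameter rates in SGMoE models to a polynomial system. Zhang and Zhang (2026) determined the order of this system. They also showed that replicating experts with shifted gates can leave the density unchanged. Known remedies add an ingredient to the estimator: a suitable prior (Rousseau and Mengersen, 2011), a merging step (Guha et al., 2021; Do et al., 2025), or a second penalty (Khalili et al., 2026).

### 1.3 Main contributions

We show that the Lasso criterion of Nguyen et al. (2020) needs no such addition.

1. Theorem 1 is a *fast oracle inequality that holds uniformly in $K$*. Theorem 4 shows that its rate is minimax.
2. Theorem 2 shows that *the Lasso identifies the number of experts* and estimates their parameters at the rate of an exactly specified model.
3. Theorem 3 shows that it *selects the relevant predictors* when the predictors are independent.
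4. No Fisher information or margin condition is assumed. These are replaced by Proposition 5: a model close to the truth in density is either equally close in parameters, or has an $l_1$ norm larger by a fixed amount.

**Notations.** We write $[n]=\{1,\dots,n\}$. The Euclidean or Frobenius norm is $|\cdot|$, the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $e_l$ is the $l$th basis vector. We set $\|f\|_X^2=\mathbb E|f(X)|^2$ and $\iint f=\mathbb E\int f(X,y)\,dy$. The law of $(X,Y)$ is $P$, the empirical law is $P_n$, and $\nu_n=P_n-P$. Constants such as $c$ and $C$ are positive and depend only on the quantities $q,A,L,\delta$ of Section 2, never on $n$, $p$, $K$ or $\lambda$.

**Paper organization.** Section 2 gives the setting. Section 3 states the results and proves Theorems 1 and 2. Section 4 concludes, and the supplement contains the remaining proofs.

## 2. Problem setup

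### 2.1 High-dimensional SGMoE models

We observe $n\ge3$ independent copies of $(X,Y)\in[0,1]^p\times\mathbb R^q$. The conditional density $s_0$ of $Y$ given $X$ need not be a mixture of experts. For some $L\ge1$ we assume the following.

- **(A1)** $s_0(y|x)\le Le^{-|y|^2/L}$.
- **(A2)** $X$ has a density, and the conditional density $\rho_l(x)$ of $X_l$ given the other coordinates lies in $[1/L,L]$.
- **(A3)** The covariance matrices of $X$ and of $\zeta=((2X_l-1)/\rho_l(X))_{l\in[p]}$ have operator norm at most $L$.

Assumptions (A2) and (A3) hold for independent coordinates with densities bounded above and below. They also hold when the coordinates form a Markov chain whose initial and transition densities are bounded above and below. In that case the covariances of $X$ decay geometrically, and $\mathrm{Cov}(\zeta)$ is tridiagonal because $\mathbb E[\zeta_l\mid X_{-l}]=0$.

**Collection of SGMoE models.** For $\psi=(\pi_k,\gamma_k,b_k,\beta_k,\Lambda_k)_{k\in[K]}$, let

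$$s_\psi(y|x)=\sum_{k=1}^Kg_k(x)\phi_k(y|x),\qquad g_k(x)=\frac{\pi_ke^{\gamma_k^\top x}}{Z(x)},\qquad Z(x)=\sum_{k=1}^K\pi_ke^{\gamma_k^\top x},$$

where $\phi_k(y|x)=\mathcal N(y;\mu_k(x),\Lambda_k^{-1})$ and $\mu_k(x)=b_k+\beta_kx$. For $A\ge2$, let $\Psi_K(A)$ be the set of $\psi$ such that $\pi$ is a probability vector and, for every $k$,

$$\|\gamma_k\|_1\le A,\qquad \|b_k\|_1+\|\beta_k\|_1\le A,\qquad A^{-1}I\preceq\Lambda_k\preceq AI.$$

Up to constants these are the bounds of Nguyen et al. (2020), except that our weights $\pi_k$ may be arbitrarily small or zero. They imply

$$e^{-2A}\pi_k\le g_k(x)\le e^{2A}\pi_k,\qquad ce^{-C|y|^2}\le s_\psi(y|x)\le Ce^{-c|y|^2}.\tag{1}$$

We call $\theta=(\gamma_k,\beta_k)_{k\in[K]}$ the *slopes*. The slopes attached to predictor $l$ form $\theta_l$, and $\theta_S=(\theta_l)_{l\in S}$. The posterior probabilities of the experts are $\tau_k=g_k\phi_k/s_\psi$.

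**Regular models.** For two experts, put

$$D_{kk'}(x)=\big(|\mu_k(x)-\mu_{k'}(x)|^2+|\Lambda_k-\Lambda_{k'}|^2\big)^{1/2}.$$

Fix $\delta\in(0,1]$. We call $\psi^*\in\Psi_{K_0}(A)$ *regular* if its experts satisfy

$$\pi_j^*\ge\delta,\qquad\|\beta_j^*\|_\infty\ge\delta,\qquad\|D_{jj'}\|_X\ge\delta\quad(j\ne j'),$$

and

$$\sum_j|\gamma^*_{jl}|=\min_{t\in\mathbb R}\sum_j|\gamma_{jl}^*+t|\qquad(l\in[p]).\tag{2}$$

Condition (2) only fixes the translation of the gates. It can be arranged by subtracting coordinatewise medians, at the cost of replacing $A$ by $3A$. The regression surfaces of different experts may cross.

Let $\mathcal R_K$ be the set of regular parameters with $K_0\le K$ experts. Every such parameter has $K_0\le1/\delta$ and $\|\theta^*\|_1\le R-1$, where $R=2A/\delta+1$. Regularity is never imposed on the estimator.

### 2.2 Minimum contrast estimation

**Losses.** Define

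$$\mathrm{KL}(s,t)=\iint s\ln\frac st,\qquad h^2(s,t)=\iint(\sqrt s-\sqrt t)^2,\qquad H^2(s,t)=\iint(1+|y|^2)(\sqrt s-\sqrt t)^2.$$

For the pair $(s_0,s_\psi)$, these agree up to a logarithm:

$$h^2\le \mathrm{KL}\le CH^2\le C'h^2\ln(e+1/h).\tag{3}$$

The middle inequality follows from (A1), (1) and $u\ln u-u+1\le C(1+\ln_+u)(\sqrt u-1)^2$. The last follows by truncating the Gaussian tails.

To compare the first $K_0$ experts of $\psi$ with those of $\psi^*$, set $U_j(x)=\ln(\pi_j/\pi_j^*)+(\gamma_j-\gamma_j^*)^\top x$ and

$$\Delta(x)=\sum_{j\le K_0}\Big(|\mu_j(x)-\mu_j^*(x)|+|\Lambda_j-\Lambda_j^*|+|U_j(x)-U_1(x)|\Big),\qquad \mathcal D(\psi,\psi^*)=\|\Delta\|_X+\sum_{k>K_0}\pi_k.$$

By Lemma 8 in the supplement, this loss controls the slopes:

$$|\beta_j-\beta_j^*|+|(\gamma_j-\gamma_1)-(\gamma_j^*-\gamma_1^*)|\le C\,\mathcal D(\psi,\psi^*).\tag{4}$$

**Lasso estimator.** Let $\widehat\psi$ be a measurable minimizer over $\Psi_K(A)$ of

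$$\mathcal C(\psi)=-P_n\ln s_\psi+\lambda\|\theta\|_1,$$

and let $\widehat s=s_{\widehat\psi}$.

## 3. Main results

Define the oracle risk and the remainder by

$$\mathcal E_\lambda(\psi^*)=H^2(s_0,s_{\psi^*})+\sum_{l=1}^p\min\{\lambda^2,\lambda\|\theta_l^*\|_1\},\qquad r_{n,K}=\min\{K,(\ln n)^q\}\frac{\ln n}{n}.$$

There are constants $\kappa,c_0,C$ such that Theorems 1–3 hold for all $n,p,K$ and all

$$\lambda\ge\kappa\sqrt{\ln(np)/n}.\tag{5}$$

**Theorem 1 (Fast oracle inequality).** *Under (A1)–(A3),*

$$\mathbb E\,\mathrm{KL}(s_0,\widehat s)\le C\inf_{\psi^*\in\mathcal R_K}\mathcal E_\lambda(\psi^*)+Cr_{n,K}.$$

**Theorem 2 (Pruning and parameter recovery).** *Assume (A1)–(A3). Let $\psi^*\in\mathcal R_K$ have $K_0$ experts and satisfy $\mathcal E_\lambda(\psi^*)\le c_0\lambda$. On an event $\mathcal T$ of probability at least $1-1/n$, the fitted experts can be labelled so that*

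$$\widehat\beta_j\neq0\quad(j\le K_0),\qquad \widehat\gamma_k=0\ \text{ and }\ \widehat\beta_k=0\quad(k>K_0).$$

*With this labelling,*

$$\mathbb E\big[\mathcal D^2(\widehat\psi,\psi^*)\mathbb I_{\mathcal T}\big]\le C\big(\mathcal E_\lambda(\psi^*)+r_{n,K}\big).$$

**Theorem 3 (Variable selection).** *In Theorem 2, suppose also that $s_0=s_{\psi^*}$, that the coordinates of $X$ are independent, and that $\|\theta^*\|_1+\max_j\|b_j^*\|_1\le A/4$. Then, on $\mathcal T$,*

$$\{l:\|\theta_l^*\|_1>C\lambda\}\subset\{l:\widehat\theta_l\ne0\}\subset\{l:\theta_l^*\ne0\}.$$

Call predictor $l$ *relevant* if $\theta_l^*\ne0$. Let $\mathcal R_K(d)$ be the set of elements of $\mathcal R_K$ with at most $d$ relevant predictors.

**Theorem 4 (Minimax lower bound).** *Assume (A2) and (A3). Suppose that some $\psi^\circ$ with at most $K$ experts and $d_\circ$ relevant predictors is regular for the constants $(A-1,2\delta)$. If $C\le n\le p\le e^n$ and $2d_\circ\le d\le p$, then every estimator $\check s$ satisfies*

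$$\sup_{\psi^*\in\mathcal R_K(d)}\mathbb E_{\psi^*}\mathrm{KL}(s_{\psi^*},\check s)\ge c\min\Big\{\frac{d\ln p}n,\sqrt{\frac{\ln p}n}\Big\}.$$

### 3.1 Discussion and perspectives

**Convergence rates.** Suppose that $s_0=s_{\psi^*}$ with $\psi^*\in\mathcal R_K(d)$, that $p\ge n$, and that (5) is an equality. Then $\mathcal E_\lambda(\psi^*)\le\min\{d\lambda^2,R\lambda\}$. Theorem 1 therefore matches Theorem 4 whenever $K$ is bounded, and for all $K$ when $d\ge(\ln n)^q$. Theorem 2 applies once $n\ge Cd^2\ln p$. Up to a constant, this is the whole range in which the fast rate improves on the slow one.

**Why the Lasso prunes.** A second copy of an expert must pay for its slopes again, at a cost of order $\lambda$. The proof shows that the possible gain is smaller. It matters that the penalty is unweighted: the penalty $\sum_k\pi_k\|\beta_k\|_1$ of Khalili and Chen (2007) does not change when an expert is split. This is also why we require $\beta_j^*\ne0$, since an expert without slopes can be split for free. Surplus experts without slopes may remain in the fit, and $\mathcal D$ bounds their total weight.

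**Model misspecification.** If $s_0=(1-\epsilon)s_{\psi^*}+\epsilon t$ and $t$ satisfies (A1), then $H^2(s_0,s_{\psi^*})\le C\epsilon$. The number of experts is thus still identified when a fraction $c\lambda$ of the sample is contaminated.

**Limitations.** The constants, including $\kappa$, come partly from compactness and are not explicit. Asymptotically, any sequence $\kappa\to\infty$ avoids the need to know them, at the price of a factor $\kappa^2$ in the rate. The results concern the minimizer of a nonconvex criterion, and we make no claim about computing it.

### 3.2 Comparison with the state of the art

**High-dimensional results.** Compared with Nguyen et al. (2020), the rate improves from $n^{-1/2}$ to $n^{-1}$, the regularization parameter is free of $K$, and the experts are recovered. In exchange, we assume a random design and a regular oracle, and our approximation term is $CH^2$. Städler et al. (2010) treat constant gates with the true number of components. They need a nonsingular Fisher information at every $x$, and their $\lambda$ is larger by a factor $(\ln n)^{3/2}$.

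**Over-specified results.** Do et al. (2025) obtain parametric rates by merging fitted experts, with $p$ and $K$ fixed. Khalili et al. (2026) prove feature selection consistency and the rate $(\ln n/n)^{1/4}$ for a doubly penalized mixture of regressions, again with $p$ and $K$ fixed. Their conditions exclude both the Lasso and Gaussian experts with unknown intercept and variance. To our knowledge, Theorem 2 is the first recovery guarantee for SGMoE models that is uniform in both $p$ and $K$.

### 3.3 Proof of Theorems 1 and 2

**Proof sketch.** A slow-rate argument bounds $\|\widehat\theta\|_1$. Proposition 5 then excludes duplicated experts. The optimality conditions force the slopes of the surplus experts to vanish, after which a local argument gives the fast rate. The next three statements are proved in the supplement. Throughout, $s_*=s_{\psi^*}$.

**Proposition 5 ($l_1$ gap).** *There are constants $h_0,c,C$ with the following property. Let $\psi^*$ be regular, let $K$ be arbitrary, and let $\psi\in\Psi_K(A)$ satisfy $\|\theta\|_1\le R$ and $h:=h(s_\psi,s_*)\le h_0$. Then at least one of the following holds.*

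*(i) For every $S\subset[p]$, $\ \|\theta\|_1\ge\|\theta_S^*\|_1+\delta/4-C\sqrt{|S|}\,h$.*

*(ii) After relabelling, $\min_{j\le K_0}\pi_j\ge c$ and $\mathcal D(\psi,\psi^*)\le Ch$.*

With the convention $x_0=1$, the *scores* of $\psi$ are the entries of

$$(\tau_k-g_k)x_l,\qquad \tau_k\Lambda_k(y-\mu_k)x_l,\qquad \tfrac12\tau_k\big(\Lambda_k^{-1}-(y-\mu_k)(y-\mu_k)^\top\big),$$

for $k\in[K]$ and $0\le l\le p$.

**Lemma 6 (Control of deviation).** *Let $\lambda_0=C_0\sqrt{\ln(np)/n}$ for a suitable constant $C_0$. On an event $\mathcal T_1$ of probability at least $1-1/(2n)$, we have $|\nu_nf|\le\lambda_0$ whenever $f$ is $\ln s_\psi$ or a score of $\psi$, for any $K$ and any $\psi\in\Psi_K(3A)$.*

Let $\psi,\psi'\in\Psi_K(3A)$ with $\pi_k'\propto\pi_ke^{a_k}$. Integrating the scores along a segment gives, on $\mathcal T_1$,

$$\Big|\nu_n\ln\frac{s_\psi}{s_{\psi'}}\Big|\le\lambda_0\big(\|a\|_1+\|\theta-\theta'\|_1+\|b-b'\|_1+\|\Lambda-\Lambda'\|_1\big).\tag{6}$$

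**Lemma 7 (Experts without slopes).** *Fix a regular $\psi^*$ and $S\subset[p]$. Let $\mathcal G$ consist of the densities*

$$s(y|x)=\frac{s_*(y|x)+\alpha(x)f(y)}{1+\alpha(x)},\qquad\alpha(x)=\frac{\alpha_0e^{-t^\top x}}{Z^*(x)}.$$

*Here $\alpha_0\in[0,1]$, the vector $t$ is supported on $S$ with $\|t\|_1\le2A$, and $f$ is the density of an element of $\Psi_K(A)$ with zero slopes. Put $\epsilon_n^2=|S|\ln n/n+r_{n,K}$ and $F=(1+|y|^2)\mathbb I\{s_0>4s_*\}$. On an event $\mathcal T_2$ of probability at least $1-1/(2n)$,*

$$|\nu_n\ln(s/s_*)|\le C\big(\epsilon_nh(s,s_*)+\epsilon_n^2+P_nF+PF\big)\qquad\text{for all }s\in\mathcal G.$$

**Proof of Theorems 1 and 2.** Fix $\psi^*\in\mathcal R_K$. Put $B=H^2(s_0,s_*)$ and $S=\{l:\|\theta_l^*\|_1>\lambda\}$, so that

$$\mathcal E:=\mathcal E_\lambda(\psi^*)=B+\lambda^2|S|+\lambda\|\theta^*_{S^c}\|_1.$$

Note that $PF\le4B$. We work on $\mathcal T=\mathcal T_1\cap\mathcal T_2$ and drop the hats from the components of $\widehat\psi$. Write $\mathrm{KL}=\mathrm{KL}(s_0,\widehat s)$ and $h=h(\widehat s,s_*)$, so that $h^2\le2\,\mathrm{KL}+2B$.

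Adding experts with zero weight and zero slopes embeds $\psi^*$ in $\Psi_K(A)$. Hence $\mathcal C(\widehat\psi)\le\mathcal C(\psi^*)$, and (3) gives

$$\mathrm{KL}+\lambda\|\theta\|_1\le CB+\lambda\|\theta^*\|_1+\nu_n\ln(\widehat s/s_*).\tag{7}$$

By Lemma 6, the last term is at most $2\lambda_0\le2C_0\lambda/\kappa$.

In Steps 1–3 we assume $\mathcal E\le c_0\lambda$. The constants $C$ in these steps do not depend on $\kappa$ or $c_0$, which we take sufficiently large and sufficiently small, respectively.

*Step 1: no expert is duplicated.* Since $\mathcal E\ge\lambda\min\{\lambda,\delta\}$ and $c_0<\delta$, we have $\lambda\le c_0$ and $S\ne\emptyset$. By (7), $\|\theta\|_1\le R$ and $h^2\le C\lambda\le Cc_0$. So Proposition 5 applies. In case (i), inequality (7) gives

$$h^2/2+\lambda\delta/4\le C\mathcal E+C\lambda\sqrt{|S|}\,h+2\lambda_0.$$

This implies $\lambda\delta/4\le C\mathcal E+2\lambda_0\le(Cc_0+2C_0/\kappa)\lambda$, which is false. Thus (ii) holds, and $\beta_j\ne0$ for $j\le K_0$ by (4).

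Let $t$ equal $\gamma_1-\gamma_1^*$ on $S$ and zero elsewhere. By (4) and then (2),

$$\sum_{j\le K_0}\big(\|(\gamma_j-\gamma_j^*-t)_S\|_1+\|(\beta_j-\beta_j^*)_S\|_1\big)\le C\sqrt{|S|}\,h,\qquad\|\theta_S\|_1\ge\|\theta_S^*\|_1-C\sqrt{|S|}\,h.\tag{8}$$

Inserting this in (7) gives

$$\bar h^2:=h^2+B\le C(\mathcal E+\lambda_0).\tag{9}$$

*Step 2: the surplus experts have no slopes.* Set

$$G=\sum_{k>K_0}g_k\le Ch,\qquad\tau=\sum_{k>K_0}\tau_k,\qquad\tilde s=\sum_{j\le K_0}g_j\phi_j=(1-\tau)\widehat s.$$

For fixed $x$, interpolate linearly between the log-weights, means and precisions of the $K_0$-component mixtures $\tilde s/(1-G)$ and $s_*$. Along this path the density is at most $Ce^{-c|y|^2}$, and its logarithmic derivative is at most $C(1+|y|^2)\Delta(x)$ in modulus. Therefore

$$|\sqrt{\tilde s}-\sqrt{s_*}|\le Ce^{-c|y|^2}(\Delta(x)+h).\tag{10}$$

Put $\Gamma=(\sqrt{s_0}-\sqrt{\tilde s})^2$. Since $\tau\sqrt{\widehat s}\le2(\sqrt{\widehat s}-\sqrt{\tilde s})$, inequality (10) yields

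$$\iint(1+|y|^2)\Gamma\le C\bar h^2,\qquad\iint\tau^2\widehat s\le Ch^2.\tag{11}$$

Fix $k>K_0$ and write $J[f]=\iint f\tau_k\tau\widehat s$, so that $J[1]\le Ch^2$. We have

$$\widehat s-s_0=\tau\widehat s+(\tilde s-s_0),\qquad\tau_k|\tilde s-s_0|\le\tau_k\big(2\sqrt{\tilde s\,\Gamma}+\Gamma\big)\le\tfrac12\tau_k\tau\widehat s+3\Gamma.\tag{12}$$

Every score $\sigma$ has mean zero under $\widehat s$, so $P\sigma=\iint\sigma(s_0-\widehat s)$.

We first bound $J[|y|]$ using optimality in $\Lambda_k$. The direction $E=AI-\Lambda_k\succeq0$ is feasible. Its score is

$$\sigma=\tfrac12\tau_k\big(\mathrm{tr}(\Lambda_k^{-1}E)-Q\big),\qquad Q=(y-\mu_k)^\top E(y-\mu_k).$$

Optimality gives $P_n\sigma\le0$, and hence $P\sigma\le C\lambda_0$. By (11) and (12), $2P\sigma\ge\frac12J[Q]-C\bar h^2$. Thus $J[Q]\le C(\lambda_0+\bar h^2)$.

On the set $\{Q<|y|\}$ we have $\phi_k\le Ce^{-A|y|^2/2+C|y|}$, while $\widehat s\ge ce^{-A|y|^2/2-C|y|}$ everywhere. So $\tau_k\le Che^{C|y|}$ on this set. Since $\tau\widehat s=\sum_{k'>K_0}g_{k'}\phi_{k'}$, we get

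$$J[|y|]\le J[Q]+Ch\iint|y|e^{C|y|}\tau\widehat s\le C(\lambda_0+\bar h^2).$$

Now let $\sigma$ be the score of an entry of $(\gamma_k,\beta_k)$. Then $|\sigma|\le C(1+|y|)\tau_k+Ch$. By (9), (11), (12) and $\iint|s_0-\widehat s|\le C\bar h$,

$$|P_n\sigma|\le\lambda_0+CJ[1+|y|]+C\bar h^2\le C(\lambda_0+\mathcal E)<\lambda.$$

If this entry were nonzero, moving it towards zero would be feasible and would decrease $\mathcal C$. So the entry is zero.

*Step 3: the fast rate.* Let $\bar x=\mathbb EX$ and $t_0=U_1(\bar x)-t^\top\bar x$. By (ii), $|t_0|\le C$. Define $\psi'\in\Psi_K(3A)$ by keeping the surplus experts, replacing each expert $j\le K_0$ by

$$(e^{t_0}\pi_j^*,\ \gamma_j^*+t,\ b_j^*,\ \beta_j^*,\ \Lambda_j^*),$$

and normalizing the weights. In (6) we may take $a_k=0$ for $k>K_0$. For $j\le K_0$,

$$a_j=(\gamma_j-\gamma_j^*-t)^\top\bar x-(U_j-U_1)(\bar x),\qquad b_j-b_j^*=(\mu_j-\mu_j^*)(\bar x)-(\beta_j-\beta_j^*)\bar x.$$

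Jensen's inequality gives $\Delta(\bar x)\le Ch$. Hence (6) and (8) yield

$$|\nu_n\ln(\widehat s/s_{\psi'})|\le\lambda_0\big(2\|\theta_{S^c}\|_1+2\|\theta^*_{S^c}\|_1+C\sqrt{|S|}\,h\big).\tag{13}$$

By Step 2, $\widehat s=\tilde s+Gf$ for a mixture $f$ without slopes. Consequently $s_{\psi'}\in\mathcal G$, with $\alpha_0=e^{-t_0}\sum_{k>K_0}\pi_k\le Ch\le1$ and $\alpha\le CG$. By concavity of the square root,

$$\sqrt{s_*+\alpha f}-\sqrt{s_*}\le C\big(\sqrt{s_*+Gf}-\sqrt{s_*}\big)\le C\big(|\sqrt{s_*}-\sqrt{\tilde s}|+|\sqrt{\widehat s}-\sqrt{s_*}|\big).$$

Together with (10) and $\alpha\le Ch$, this shows that $h(s_{\psi'},s_*)\le Ch$.

Combine (7), (8), (13) and Lemma 7, using $\lambda\ge2\lambda_0$ and $\epsilon_n^2\le\mathcal E+r_{n,K}$. We obtain

$$\mathrm{KL}\le C\big(\mathcal E+r_{n,K}+P_nF\big)+Ch\sqrt{\mathcal E+r_{n,K}}.$$

Since $h^2\le2\,\mathrm{KL}+2B$, both $\mathrm{KL}$ and $h^2$ are at most $C(\mathcal E+r_{n,K}+P_nF)$. Taking expectations and using $\mathcal D\le Ch$ proves Theorem 2.

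*Step 4: the remaining cases.* If $\mathcal E>c_0\lambda$, then (7) already gives $\mathrm{KL}\le CB+C\lambda\le C'\mathcal E$ on $\mathcal T$. Outside $\mathcal T$, we have $\mathrm{KL}\le C$ by (3), which contributes at most $C/n$ to the risk. As $\psi^*$ was arbitrary, Theorem 1 follows. ∎

## 4. Conclusions

The $l_1$ penalty in SGMoE models was introduced to select predictors. We have shown that it also selects the experts, and that an unlimited number of redundant experts costs at most $C(\ln n)^{q+1}/n$ in the risk bound. Explicit constants, unbounded designs, and true experts with zero regression slope are left open.

# Supplement

## Appendix A. Proofs of the remaining main results

We use three lemmas, proved in Appendix B. We write $\partial_l=\partial/\partial x_l$.

**Lemma 8 (Design).** *Let $\omega_l(x)=6x_l(1-x_l)/\rho_l(x)$. Then $0\le\omega_l\le3L/2$ and $\mathbb E\omega_l=1$.*

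*(a) For smooth $f$, $\ \sum_l(\mathbb E[\omega_l\partial_lf])^2\le36L\,\mathrm{Var}f(X)$. In particular, $|v|^2/(36L)\le\mathrm{Var}(v^\top X)\le L|v|^2$.*

*(b) For $\epsilon,\alpha\in(0,1]$ there is $\eta=\eta(\epsilon,\alpha,q,A,L)>0$ such that any two experts with $\|D_{kk'}\|_X\ge\epsilon$ satisfy $\mathbb P(D_{kk'}(X)<2\eta)\le\alpha$.*

**Lemma 9 (Frequency filter).** *Let $0<\delta_2<\delta_3<2A$, $\epsilon>0$ and $M\in\mathbb N$. Within the square $\{|\mathrm{Re}\,z|,|\mathrm{Im}\,z|\le2A\}$, let $\mathcal I=\{|\mathrm{Im}\,z|\le\delta_2\}$ and $\mathcal O=\{|\mathrm{Im}\,z|\ge\delta_3\}$. For any $z_1,\dots,z_M\in\mathcal O$, there is $\varphi:[0,1]\to\mathbb C$ whose transform $\widehat\varphi(z)=\int_0^1\varphi(u)e^{zu}du$ satisfies*

$$\widehat\varphi(z_1)=\dots=\widehat\varphi(z_M)=0,\qquad|\widehat\varphi-\mathbb I_{\mathcal I}|\le\epsilon\ \text{ on }\mathcal I\cup\mathcal O.$$

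*Moreover, $\sup|\varphi|$ is bounded in terms of $A,\delta_2,\delta_3,\epsilon,M$ only.*

**Lemma 10 (Moments of a cluster).** *For $M\in\mathbb N$ and $\eta>0$ there are $m_0$ and $C'$, depending only on $M,\eta,q,A$, with the following property. Take at most $M$ pairs $(\mu_k,\Lambda_k)$ with $|\mu_k|\le A$ and $A^{-1}I\preceq\Lambda_k\preceq AI$, and real numbers $a_k$. Let $V$ be a set of indices whose pairs are at distance at least $\eta$ from all pairs with index outside $V$. Then, with maxima over multi-indices $\alpha$,*

$$\max_{\|\alpha\|_1\le2}\Big|\int y^\alpha\sum_{k\in V}a_k\mathcal N(y;\mu_k,\Lambda_k^{-1})\,dy\Big|\le C'\max_{\|\alpha\|_1\le m_0}\Big|\int y^\alpha\sum_{k}a_k\mathcal N(y;\mu_k,\Lambda_k^{-1})\,dy\Big|.$$

### A.1 Proof of Proposition 5

Let $h(x)$ be the Hellinger distance between $s_\psi(\cdot|x)$ and $s_*(\cdot|x)$, so that $\mathbb Eh(X)^2=h^2$. By the Cauchy–Schwarz inequality, for each fixed $m$,

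$$\int(1+|y|^m)\,|s_\psi-s_*|\,dy\le C_mh(x).\tag{14}$$

*Step 1: all but boundedly many experts have total weight $O(h)$.* For each $j\le K_0$, choose a column $l_j$ of $\beta_j^*$ containing an entry of modulus at least $\delta$. Let $\mathcal J=\{l_1,\dots,l_{K_0}\}$. A ball cannot be covered by $K_0$ sufficiently thin slabs. Hence, for some constant $\delta_1>0$, there is $\xi\in\mathbb R^q$ with

$$|\xi|\le1/(4A),\qquad|\xi^\top\beta_j^*e_{l_j}|\ge2\delta_1\quad(j\le K_0).$$

Put $u_{kl}=\xi^\top\beta_ke_l$ and $u_{jl}^*=\xi^\top\beta^*_je_l$. The moduli of all these numbers sum to at most $2R$, so at most $N=\lceil2R/\delta_1\rceil$ of them exceed $\delta_1$. Divide $[\delta_1,2\delta_1]$ into $N+1$ equal intervals. The interior $(\delta_2,\delta_3)$ of one of them contains none of these moduli.

Call expert $k$ *shallow* if $|u_{kl}|\le\delta_2$ for all $l\in\mathcal J$, and *steep* otherwise. There are at most $N$ steep experts. We claim that

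$$w:=\sum_{k\text{ shallow}}\pi_k\le Ch.\tag{15}$$

Let $\Phi_k(x)=\exp(i\xi^\top\mu_k(x)-\xi^\top\Lambda_k^{-1}\xi/2)$. The bound on $|\xi|$ gives $\mathrm{Re}\,\Phi_k\ge1/2$, and $|\Phi_k|\le1$. Consider

$$\Xi(x)=Z(x)Z^*(x)\int e^{i\xi^\top y}(s_\psi-s_*)\,dy=\sum_{k,j}\pi_k\pi_j^*e^{(\gamma_k+\gamma_j^*)^\top x}\big(\Phi_k(x)-\Phi_j^*(x)\big).$$

By (14), $|\Xi(x)|\le Ch(x)$. As functions of $x_l$, the two terms indexed by $(k,j)$ are exponentials with frequencies

$$\gamma_{kl}+\gamma_{jl}^*+iu_{kl}\qquad\text{and}\qquad\gamma_{kl}+\gamma_{jl}^*+iu^*_{jl}.$$

All these frequencies lie in $\mathcal I\cup\mathcal O$. Apply Lemma 9 to those that lie in $\mathcal O$ and have $k$ steep and $l\in\mathcal J$. There are at most $2NK_0^2$ of them. Choose the tolerance $\epsilon$ so that $(1+\epsilon)^{K_0}\le9/8$. Since $(\delta_2,\delta_3)$ takes only $N+1$ values, $|\varphi|\le C$.

Integrate $\Xi$ against $\prod_{l\in\mathcal J}\varphi(x_l)\,dx_l$. Each term becomes its value at $x_{\mathcal J}=0$, multiplied by the product of $\widehat\varphi$ over its frequencies.

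- If $k$ is steep, both terms vanish. The first has a frequency in $\mathcal O$ by definition, and the second has one in coordinate $l_j$.
- If $k$ is shallow, the multiplier of the first term is within $1/8$ of one. The multiplier of the second has modulus at most $1/8$.

The real part of the integral is therefore at least $e^{-2A}w/4$. Hence $w\le C\int|\Xi|\,dx_{\mathcal J}$ for every value of the other coordinates. By (A2), $\mathbb E\int_0^1f\,dx_l\le L\,\mathbb Ef$ for $f\ge0$. Applying this once for each $l\in\mathcal J$ proves (15).

*Step 2: clustering the steep experts.* Put $M=N+K_0$ and $\epsilon_0=\delta/(12L\sqrt qNR)$. Consider the steep experts together with the experts of $\psi^*$. Link two of them if $\|D_{kk'}\|_X<\epsilon_0/M$. Each connected component has diameter less than $\epsilon_0$, so it contains at most one expert of $\psi^*$. Let $I_j$ be the set of steep experts in the component of the $j$th expert of $\psi^*$, and let $I_0$ be the set of remaining steep experts.

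By Lemma 8(b), there is a constant $\eta>0$ such that, with probability at least $1-1/(3L)$, all pairs from different components satisfy $D_{kk'}(X)\ge2\eta$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[4,\infty)$. Let $\chi(x)$ be the product of $\chi_0(D_{kk'}^2(x)/\eta^2)$ over these pairs. Then

$$|\nabla\chi|\le C,\qquad\mathbb P(\chi=1)\ge2/3,\qquad\mathbb E[\omega_l\chi]\ge1/2.$$

Set $\varepsilon(x)=h(x)+h$ and $G_j=\sum_{k\in I_j}g_k$. By (14) and (15), each fixed moment of $\sum_{k\text{ steep}}g_k\phi_k-s_*$ is $O(\varepsilon(x))$. Thus Lemma 10 shows that, on $\{\chi>0\}$, we have $G_0\le C\varepsilon$ and

$$\Big|\int y^\alpha\Big(\sum_{k\in I_j}g_k\phi_k-g_j^*\phi_j^*\Big)dy\Big|\le C\varepsilon(x)\qquad(\|\alpha\|_1\le2,\ 1\le j\le K_0).\tag{16}$$

Some point $x^\circ$ has $\chi(x^\circ)>0$ and $\varepsilon(x^\circ)\le3h$. Evaluate at this point and use (1). For small $h_0$, we find

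$$\sum_{k\in I_0}\pi_k\le Ch,\qquad\sum_{k\in I_j}\pi_k\ge c\quad(1\le j\le K_0).\tag{17}$$

In particular, for $j\ge1$ the set $I_j$ is nonempty and $G_j\ge c$ everywhere. For $k\in I_j$, put $v_k=g_k/G_j$, and define

$$\bar\mu_j=\sum_{k\in I_j}v_k\mu_k,\qquad\bar U_j(x)=\ln\sum_{k\in I_j}\pi_ke^{\gamma_k^\top x}-\ln\pi_j^*-\gamma_j^{*\top}x.$$

We have $\bar U_j-\bar U_1=\ln(G_j/g_j^*)-\ln(G_1/g_1^*)$. So (16) gives

$$|\bar\mu_j-\mu_j^*|+|\bar U_j-\bar U_1|\le C\varepsilon\qquad\text{on }\{\chi>0\}.\tag{18}$$

*Step 3: merging each cluster.* Merging close components is the device of Guha et al. (2021) and Do et al. (2025). To keep the bounds free of $p$, we merge by taking average derivatives, in the spirit of Härdle and Stoker (1989).

Let $\mathbb E_lf=\mathbb E[\omega_l\chi f]/\mathbb E[\omega_l\chi]$, so that $\mathbb E_l|f|\le3L\,\mathbb E|f|$. Write $\chi\partial_lf=\partial_l(\chi f)-f\partial_l\chi$, and note that $\nabla\chi=0$ where $\chi=0$. Lemma 8(a) then gives

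$$\sum_l(\mathbb E_l\partial_lf)^2\le C\,\mathbb E\big[f^2\,\mathbb I\{\chi>0\}\big].\tag{19}$$

Define merged slopes by

$$\bar\gamma_{jl}=\mathbb E_l\sum_{k\in I_j}v_k\gamma_{kl},\qquad\bar\beta_je_l=\mathbb E_l\partial_l\bar\mu_j=\mathbb E_l\sum_{k\in I_j}v_k\big(\beta_ke_l+\gamma_{kl}(\mu_k-\bar\mu_j)\big).$$

With $\bar t=\bar\gamma_1-\gamma_1^*$, inequalities (18) and (19) imply

$$|\bar\beta_j-\beta_j^*|+|\bar\gamma_j-\gamma_j^*-\bar t|\le Ch.\tag{20}$$

*Step 4: the two alternatives.* Suppose first that $|I_j|\ge2$ for some $j\ge1$. By (2) and (20), for every $S$,

$$\|\theta_S^*\|_1\le\sum_{j=1}^{K_0}\big(\|\bar\gamma_j\|_1+\|\bar\beta_j\|_1\big)+C\sqrt{|S|}\,h.\tag{21}$$

Clearly $\|\bar\gamma_j\|_1\le\sum_{k\in I_j}\|\gamma_k\|_1$. The diameter bound gives $\mathbb E_l\|\mu_k-\bar\mu_j\|_1\le3L\sqrt qN\epsilon_0=\delta/(4R)$ for $k\in I_j$. Hence

$$\sum_{j=1}^{K_0}\|\bar\beta_j\|_1\le\sum_{j=1}^{K_0}\sum_{z,l}\max_{k\in I_j}|[\beta_k]_{zl}|+\delta/4.$$

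By Lemma 8(a), every $k\in I_j$ satisfies $|\beta_k-\beta_j^*|\le6\sqrt L\epsilon_0\le\delta/2$. So there is one position at which all members of $I_j$ have an entry of modulus at least $\delta/2$. Since some cluster has two members, the sum of the maxima is at most $\sum_k\|\beta_k\|_1-\delta/2$. Inserting these bounds in (21) gives (i).

Otherwise, relabel so that $I_j=\{j\}$ for all $j\in[K_0]$. By (15) and (17), $\pi_j\ge c$ for $j\le K_0$, and the other experts have total weight at most $Ch$. The functions $\mu_j-\mu_j^*$ and $U_j-U_1$ are affine, with slopes $O(h)$ by (20). So their variances are $O(h^2)$. By (18), their $L^2$ norms on an event of probability at least $2/3$ are $O(h)$. So their means are $O(h)$ too. Finally, (16) at $x^\circ$ gives $|\Lambda_j-\Lambda_j^*|\le Ch$. This proves (ii). ∎

### A.2 Proof of Theorem 3

We keep the notation of Section 3.3, now with $B=0$.

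*No irrelevant predictor is selected.* Let $V=\{l:\theta_l^*=0\}$. Then $X_V$ is independent of $(X_{V^c},Y)$. For $u\in[0,1]^V$, freeze $x_V=u$ in $\widehat\psi$ and absorb the resulting constants into the weights and intercepts. This gives a parameter $\psi^u\in\Psi_K(A)$ with no slopes on $V$.

By independence, $P\ln\widehat s$ is the average of $P\ln s_{\psi^u}$ over the law of $X_V$. So some $u$ satisfies $P\ln s_{\psi^u}\ge P\ln\widehat s$. For this $u$, inequality (6) gives

$$\mathcal C(\psi^u)\le\mathcal C(\widehat\psi)-(\lambda-2\lambda_0)\|\theta_V\|_1.$$

Hence $\theta_V=0$.

*Every strong predictor is selected.* By (7), $\|\theta\|_1\le A/4+2\lambda_0/\lambda<A$. For $j\le K_0$,

$$\|b_j\|_1+\|\beta_j\|_1\le\|\mu_j(\bar x)\|_1+2\|\theta\|_1\le3A/4+Ch+4\lambda_0/\lambda<A.$$

So the $l_1$ constraints on these experts are inactive.

Suppose that $\theta_l=0$. For $j\le K_0$ and small $u>0$, add $u(x_l-\bar x_l)\gamma_{jl}^*$ to the $j$th gating exponent and $u(x_l-\bar x_l)\beta_j^*e_l$ to $\mu_j$. The score of this feasible perturbation is $(x_l-\bar x_l)\sigma$, where

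$$\sigma=\sum_{j\le K_0}\big((\tau_j-g_j)\gamma_{jl}^*+\tau_j(y-\mu_j)^\top\Lambda_j\beta_j^*e_l\big)$$

does not depend on $x_l$. Optimality and Lemma 6 give

$$P[(X_l-\bar x_l)\sigma]\le(\lambda+2\lambda_0)\|\theta_l^*\|_1.\tag{22}$$

Let $\sigma_*=\partial_l\ln s_*$, which is the same expression evaluated at $\psi^*$. Let $T(u)=\rho_l(u)^{-1}\int_u^1(v-\bar x_l)\rho_l(v)\,dv$. Then $0\le T\le L$ and $\mathbb ET(X_l)=\mathrm{Var}X_l\ge1/(12L)$. Integration by parts shows that the left side of (22) equals $P[T(X_l)\sigma\sigma_*]$.

We have $|\sigma_*|\le C\|\theta_l^*\|_1(1+|y|)$, and the interpolation used for (10) gives

$$|\sigma-\sigma_*|\le C\|\theta_l^*\|_1(1+|y|)^3(\tau+h+\Delta(x)).$$

By (11), $P\tau^2\le Ch^2$. Therefore $P|(\sigma-\sigma_*)\sigma_*|\le Ch\|\theta_l^*\|_1^2$.

It remains to bound $P[T\sigma_*^2]$ from below. By Lemma 8(b), for some constant $\eta$, the true experts satisfy $D_{jj'}(x)\ge2\eta$ for all $j\neq j'$ on a set of probability at least $1-1/(24L^2)$. At a point of this set in the open cube, apply Lemma 10 to $s_*(\cdot|x+ue_l)-s_*(\cdot|x)$, divide by $u$, and let $u\to0$. This gives

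$$|\partial_lg_j^*|^2+|\partial_l(g_j^*\mu_j^*)|^2\le C\int\sigma_*^2s_*\,dy.$$

Now $g_j^*\ge c$ and $\partial_lg_j^*=g_j^*(\gamma_{jl}^*-\sum_ig_i^*\gamma_{il}^*)$. By (2), the last integral is at least $c\|\theta_l^*\|_1^2$. The expectation of $T(X_l)$ over this set is at least $1/(24L)$.

Thus (22) gives $(c-Ch)\|\theta_l^*\|_1^2\le2\lambda\|\theta_l^*\|_1$. Since $h^2\le Cc_0$, we conclude that $\|\theta_l^*\|_1\le C\lambda$. ∎

### A.3 Proof of Theorem 4

Put $m=\lfloor\min\{d/2,\sqrt{n/\ln p}\}\rfloor$, so that $1\le m\le\sqrt p$. Put $u=c_1\sqrt{\ln p/n}$ for a small constant $c_1$. Among the predictors irrelevant for $\psi^\circ$, form $m$ disjoint blocks of a common size $\ell\ge\sqrt p/3$.

Consider the $\ell^m$ vectors $v$ that have one entry equal to $u$ in each block and are zero elsewhere. At most $2^m\ell^{m/2}$ of them differ from a given one in fewer than $m/2$ blocks. A greedy choice therefore yields at least $(\ell/4)^{m/2}\ge p^{m/8}$ vectors with

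$$mu^2\le|v-v'|^2\le2mu^2\qquad(v\ne v').$$

For each of them, add $v^\top(x-\mathbb EX)$ to the first coordinate of $\mu_1^\circ$, and call the resulting density $s_v$. Since $mu\le c_1$, these models belong to $\mathcal R_K(d)$.

All the $s_v$ have the same gates. Joint convexity of KL and Lemma 8(a) give

$$n\,\mathrm{KL}(s_v,s_{v'})\le Cnmu^2=Cc_1^2m\ln p.$$

Their conditional means differ by $g_1^\circ(x)(v-v')^\top(x-\mathbb EX)$ in the first coordinate. So (14) and Lemma 8(a) give $h^2(s_v,s_{v'})\ge cmu^2$. For small $c_1$, Fano's inequality and $\mathrm{KL}\ge h^2$ yield the lower bound $cmu^2$, which has the stated order. ∎

## Appendix B. Proofs of technical lemmas

Let $\mathcal Y_n=[-M_n,M_n)^q$ with $M_n=\lceil C\sqrt{\ln n}\rceil$. Choose $C$ so that

$$\int_{\mathcal Y_n^c}(1+|y|^2)s(y|x)\,dy\le\frac1{4n^2}$$

for $s=s_0$ and for every $s_\psi$ with $\psi\in\bigcup_K\Psi_K(3A)$. With probability at least $1-1/(4n)$, all the $Y_i$ lie in $\mathcal Y_n$.

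### B.1 Proof of Lemma 6

Convex hulls have the same Rademacher averages as their generators, a fact used for mixtures by Rakhlin et al. (2005). To handle Gaussian tails, we apply it separately on each cube $\mathcal Q_v=v+[0,1)^q$, $v\in\mathbb Z^q$.

Let $n_v$ count the $Y_i$ in $\mathcal Q_v$, and let $C_v$ stand for any quantity of the form $Ce^{C|v|}$. Call a class of functions on $[0,1]^p\times\mathcal Q_v$ *tame* if it is bounded by $C_v$ and, for independent random signs $\varsigma_i$,

$$\mathbb E_\varsigma\sup_f\Big|\sum_{i:Y_i\in\mathcal Q_v}\varsigma_if(X_i,Y_i)\Big|\le C_v\sqrt{n_v\ln(2p+2)}.$$

The following classes are tame: constants bounded by $C_v$, coordinates of $y$, and affine functions of $x$ with coefficients bounded in $l_1$. Tameness is preserved by convex hulls and by a bounded number of sums. By the contraction principle, it is preserved by composition with a function that is bounded by $C_v$ and $C_v$-Lipschitz on an interval containing the range. It is therefore also preserved by products, since $4fg=(f+g)^2-(f-g)^2$.

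For a single expert, put

$$W(x,y)=e^{\gamma^\top x}\,\mathcal N(y;\mu(x),\Lambda^{-1})\,e^{v^\top\Lambda v/2}.$$

The functions $\ln W$ form a tame class. On $\mathcal Q_v$ the terms quadratic in $v$ cancel, so $|\ln W|\le C(1+|v|)$. Hence the functions $W$ are tame and bounded below by $1/C_v$.

Given $\psi$, let

$$a=\sum_k\pi_ke^{-v^\top\Lambda_kv/2},\qquad\tilde\pi_k=\frac{\pi_ke^{-v^\top\Lambda_kv/2}}a,\qquad\overline W=\sum_k\tilde\pi_kW_k.$$

As $K$ and $\psi$ vary, the functions $\overline W$ and $Z$ lie in convex hulls of tame classes and are bounded below by $1/C_v$. Moreover, $|\ln a|\le C|v|^2$ and

$$\ln s_\psi=\ln a+\ln\overline W-\ln Z,\qquad\tau_k=\tilde\pi_kW_k/\overline W,\qquad g_k=\pi_ke^{\gamma_k^\top x}/Z.$$

So the class $\mathcal F$ of all log-densities and scores is tame. By symmetrization and (A1),

$$\mathbb E\sup_{f\in\mathcal F}|\nu_n(f\mathbb I_{\mathcal Y_n})|\le\sqrt{\frac{\ln(2p+2)}n}\sum_vC_v\sqrt{\mathbb P(Y\in\mathcal Q_v)}\le C\sqrt{\frac{\ln(2p+2)}n}.$$

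Every $f\in\mathcal F$ satisfies $|f|\le C(1+|y|^2)$. Thus $f\mathbb I_{\mathcal Y_n}$ has variance at most $C$ and is bounded by $C\ln n$. By Bousquet's inequality, the supremum is at most $C\sqrt{\ln(np)/n}$ with probability at least $1-1/(4n)$. When all the $Y_i$ lie in $\mathcal Y_n$, removing the indicator costs at most $C/n^2$. ∎

### B.2 Proof of Lemma 7

We first build a net, using the moment reduction of Ghosal and van der Vaart (2001). On $\mathcal Y_n$, the exponent of each Gaussian component of $f$ is $O(\ln n)$. For any fixed $C_1$, Taylor's formula approximates each component within $n^{-C_1}$ by a polynomial in $y$ of degree $O(\ln n)$. These polynomials lie in a space of dimension $O((\ln n)^q)$. By Carathéodory's theorem, $f$ is within $2n^{-C_1}$ on $\mathcal Y_n$ of a mixture of $m\le C\min\{K,(\ln n)^q\}$ of its own components.

After this reduction, $s(y|x)$ is $C$-Lipschitz in a parameter ranging over a bounded subset of a normed space of dimension at most $C(|S|+m)$. Here we use the $l_1$ norm for $t$ and for the weights, and the maximum norm over components. Also, every $s\in\mathcal G$ is at least $n^{-C}$ on $\mathcal Y_n$.

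Hence there is $\mathcal G'\subset\mathcal G$ with $\ln|\mathcal G'|\le Cn\epsilon_n^2$ such that each $s\in\mathcal G$ has an $s'\in\mathcal G'$ with $|\ln(s/s')|\le1/n$ on $[0,1]^p\times\mathcal Y_n$. Then $h(s,s')\le C/n$, and $|\nu_n\ln(s/s')|\le C/n$ when all the $Y_i$ lie in $\mathcal Y_n$. So it suffices to treat $\mathcal G'$.

For $s\in\mathcal G'$, the function $u=\ln(s/s_*)$ satisfies $-C\le u\le C(1+|y|^2)$. The lower bound gives $e^{|u|}-1-|u|\le C(e^{u/2}-1)^2$. Therefore

$$P\big[(e^{|u|}-1-|u|)\,\mathbb I\{s_0\le4s_*\}\big]\le Ch^2(s,s_*).$$

Bernstein's inequality and a union bound give, with probability at least $1-1/(4n)$,

$$|\nu_n(u\,\mathbb I\{s_0\le4s_*\})|\le C\big(\epsilon_nh(s,s_*)+\epsilon_n^2\big)\qquad\text{for all }s\in\mathcal G'.$$

Finally, $|u|\,\mathbb I\{s_0>4s_*\}\le CF$. ∎

### B.3 Proof of Lemma 8

The bounds on $\omega_l$ are immediate. Integration by parts in $x_l$ gives $\mathbb E[\omega_l\partial_lf]=6\,\mathbb E[\zeta_lf]$, and $\mathbb E\zeta=0$. Part (a) now follows from (A3).

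For (b), the claim is trivial if $|\Lambda_k-\Lambda_{k'}|\ge\epsilon/2$. Otherwise, some coordinate $f=a+v^\top x$ of $\mu_k-\mu_{k'}$ has $\|f\|_X\ge\epsilon_1:=\epsilon/\sqrt{2q}$, with $\|v\|_1\le2A$. Put $u=\alpha\epsilon_1^2/(32AL)$.

If $\|v\|_\infty\ge u$, condition on all coordinates but one and use (A2). This gives $\mathbb P(|f|<2\eta)\le4L\eta/u$.

If $\|v\|_\infty<u$, then $\mathrm{Var}f\le2ALu=\alpha\epsilon_1^2/16$, and so $|\mathbb Ef|\ge3\epsilon_1/4$. Chebyshev's inequality gives $\mathbb P(|f|<\epsilon_1/2)\le\alpha$.

In both cases, a sufficiently small $\eta$ works. ∎

### B.4 Proof of Lemma 9

Fix a nonzero smooth $\varphi_0\ge0$ with compact support in $(0,1/(2A))$. Then $\mathrm{Re}\,\widehat\varphi_0>0$ on the square. Let $\Pi(z)=\prod_i(z-z_i)$.

The set $\mathcal I\cup\mathcal O$ consists of three disjoint rectangles and has connected complement. Apply Runge's theorem to the function equal to $1/(\Pi\widehat\varphi_0)$ near $\mathcal I$ and to zero near $\mathcal O$. This gives a polynomial $Q$ with $|Q\Pi\widehat\varphi_0-\mathbb I_{\mathcal I}|<\epsilon$ on $\mathcal I\cup\mathcal O$.

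The function $\varphi=(Q\Pi)(-d/du)\varphi_0$ has transform $Q\Pi\widehat\varphi_0$. The same $Q$ works for all nearby tuples $(z_i)$. Compactness of $\mathcal O^M$ then gives a uniform bound on $\varphi$. ∎

### B.5 Proof of Lemma 10

Fix the number of pairs and the set $V$. By homogeneity, assume $|a|\le1$. With $\Sigma_k=\Lambda_k^{-1}$, the parameter $\vartheta=(a,\mu,\Sigma)$ ranges over a compact semialgebraic set.

The moments $m_\alpha(\vartheta)$ of the full sum are polynomials. As in Belkin and Sinha (2010), Hilbert's basis theorem gives an $m_0$ such that those with $\|\alpha\|_1\le m_0$ generate the ideal of all of them. Let $m^V(\vartheta)$ be one of the moments on the left side of the claim.

If the claim fails for $m^V$, then the semialgebraic set

$$\Big\{(\vartheta,\epsilon):\ \epsilon>0,\ \max_{\|\alpha\|_1\le m_0}|m_\alpha(\vartheta)|<\epsilon|m^V(\vartheta)|\Big\}$$

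has a limit point with $\epsilon=0$. The curve selection lemma gives an analytic arc $\vartheta(u)$ along which $m^V\ne0$ for $u>0$, and $m_\alpha=o(|m^V|)$ as $u\downarrow0$ for $\|\alpha\|_1\le m_0$. By the choice of $m_0$, the same estimate holds for every $\alpha$.

Group the indices according to their limit $(\mu_k(0),\Sigma_k(0))$. By separation, each group lies inside $V$ or outside it. The moment generating function of group $g$ expands as

$$\sum_{k\in g}a_k(u)e^{\xi^\top\mu_k(u)+\xi^\top\Sigma_k(u)\xi/2}=e^{Q_g(\xi)}\sum_{r\ge0}u^rP_{g,r}(\xi).$$

Here the $P_{g,r}$ are polynomials, and the $Q_g$ are distinct quadratics vanishing at zero.

Let $r_0$ be the least $r$ for which some $P_{g,r}$ is nonzero. It exists because $m^V\ne0$. Then $m^V=O(u^{r_0})$, so $m_\alpha=o(u^{r_0})$ for every $\alpha$. Hence all Taylor coefficients of $\sum_ge^{Q_g}P_{g,r_0}$ vanish, and this entire function is zero. This is impossible, because along a generic ray one nonzero term dominates all the others at infinity. ∎

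## Appendix C. Further technical results

We have used the following standard facts. In this appendix, $c$ and $C$ are absolute constants.

**Runge's theorem** (Rudin, 1987, Theorem 13.7). A function holomorphic near a compact subset of $\mathbb C$ with connected complement is a uniform limit of polynomials on that subset.

**Curve selection** (Bochnak et al., 1998, Proposition 8.1.13). If $z$ lies in the closure of a semialgebraic set, there is a real analytic arc $\vartheta$ on $(-1,1)$ with $\vartheta(0)=z$ and $\vartheta(u)$ in the set for $u\in(0,1)$.

**Contraction principle** (Ledoux and Talagrand, 1991, Theorem 4.12). If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then for bounded $T\subset\mathbb R^n$ and independent random signs $\varsigma_i$,

$$\mathbb E\sup_{t\in T}\Big|\sum_i\varsigma_i\varphi(t_i)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_i\varsigma_it_i\Big|.$$

**Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). If $P(e^{|f|}-1-|f|)\le v$, then $|\nu_nf|\le C(\sqrt{vz/n}+z/n)$ with probability at least $1-2e^{-z}$.

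**Bousquet's inequality** (Boucheron et al., 2013, Theorem 12.5). For a separable class with $|f|\le b$ and $Pf^2\le v$, with probability at least $1-e^{-z}$,

$$\sup_f|\nu_nf|\le C\Big(\mathbb E\sup_f|\nu_nf|+\sqrt{vz/n}+bz/n\Big).$$

**Fano's inequality** (Tsybakov, 2009, Theorem 2.5). Suppose that $M\ge3$ hypotheses are at mutual distance at least $\epsilon$ in some metric, and that their sample laws have pairwise KL divergences at most $c\ln M$. Then every estimator has maximal squared risk at least $c\epsilon^2$ in that metric.
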